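# ON SUP NORM CONSISTENCY OF ARTIFICIAL NEURAL NETWORK APPROXIMATIONS: A COUNTEREXAMPLE AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

□ *Theorem 1 of Norets (2012) asserts that least squares over a sieve of neural networks with one hidden layer is consistent in the sup norm. The theorem cannot be proved at full strength, because it is false. I show this for uniform inputs on a cube of dimension at least two, any continuous squashing activation, and a range of sieve growth rates that includes rates allowed by the theorem. For a generic continuous target, every least squares solution then diverges in probability along a subsequence, even without noise. I also give short proofs of two replacements, for square integrable outputs and under weaker growth conditions than the original ones. Least squares is consistent in mean square, and a suitably chosen approximate least squares solution in the same sieve is consistent in the sup norm.*

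**Keywords** Artificial neural network; Consistency; Ridge function; Sieve estimation.

**JEL Classification** C11; C14; C45.

## 1. INTRODUCTION

An artificial neural network (ANN) can stand in for a function that is expensive to compute. Norets (2012) uses this idea in Bayesian estimation of dynamic discrete choice models (DDCMs), where a network trained once replaces repeated solutions of a dynamic program. The justification is his Theorem 1, according to which the least squares network converges to any continuous target in the sup norm.

No proof of that theorem, simple or otherwise, is possible. This article gives a counterexample and then proves corrected statements.

The reason for the failure is geometric. Many low, thin ridges through one point add up to a tall peak. Cut the peak off and take what remains as the target. A good mean square fit has to reproduce the ridges, and a network with one hidden layer and a limited number of neurons cannot do so while removing the peak. The fit therefore has a peak that the target lacks.

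Mean square consistency of ANN sieves goes back to White (1990). The closest negative result I know of is Example 1 of Peng (2026), which exhibits a sup norm inconsistent least squares solution in a class of ReLU networks. One bad solution does not exclude good ones, and the ReLU is not a squashing function, so that example does not decide the claim considered here. Positive sup norm results for least squares networks under additional Lipschitz or smoothness constraints are given by Schmidt-Hieber and Zamolodtchikov (2024), Ding et al. (2026), and Peng (2026). Imaizumi (2023) obtains sup norm consistency for deep networks by training against presmoothed outputs, an idea I borrow for the correction.

Section 2 defines the sieve and bounds the sampling error. Section 3 presents the counterexample. Section 4 proves the corrected statements and applies them to posterior expectations.

## 2. ANN SIEVES

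### 2.1. Definitions and the Original Claim

Let $\{x^j,y^j\}_{j=1}^n$ be independent copies of $(X,Y)$, and let $E_n$ denote the sample average. I assume throughout that $X$ has compact support $\mathcal X\subset\mathbb R^d$, that $EY^2<\infty$, and that $E(Y\mid X)=F(X)$ with $F\in C(\mathcal X)$. The support and moment assumptions are those used in the identification step of the original proof. Write $\|g\|=\sup_{\mathcal X}|g|$ and $\|g\|_2^2=Eg(X)^2$.

The activation $f$ is a continuous squashing function: it is nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. A network with $q$ neurons is a function

$$g(x)=c_0+\sum_{i=1}^q c_i f(w_i\cdot x+b_i).$$

For sequences $q_n,\Delta_n\to\infty$, the sieve $T_n$ consists of the networks with at most $q_n$ neurons and

$$\sum_{i\ge0}|c_i|\le\Delta_n,\qquad \sum_{i\ge1}\big(|w_i|_1+|b_i|\big)\le q_n\Delta_n. \tag{1}$$

Norets writes strict inequalities. I use weak ones so that minima are attained; Section 3.3 shows that the counterexample covers both versions. A *least squares estimator* $\widehat F_n$ is a measurable minimizer over $T_n$ of

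$$S_n(g)=E_n[Y-g(X)]^2 .$$

**Claim** (Norets, 2012, Theorem 1). *Suppose that $X$ has a positive density on $\mathcal X$, that $f$ is Lipschitz, and that*

$$q_n,\Delta_n\nearrow\infty,\qquad \Delta_n=o(n^{1/4}),\qquad \Delta_n^4q_n\log(\Delta_nq_n)=o(n). \tag{2}$$

*Then there is a least squares estimator with $\|\widehat F_n-F\|\to0$ in probability.*

### 2.2. Approximation and Sampling Errors

I use two standard results. First, networks are dense in $C(\mathcal X)$ (Hornik et al., 1989, Theorem 2.4). Each fixed network belongs to $T_n$ for large $n$, so

$$e_n:=\inf_{g\in T_n}\|g-F\|\to0. \tag{3}$$

The second is the maximal inequality for Vapnik–Chervonenkis classes (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1 and Lemma 2.6.18). Count $\emptyset$ and $\mathbb R^d$ as open half-spaces. Let $\mathcal C$ be either the class of intersections of two open half-spaces or the class of closed balls. Then, for every square integrable $Z=Z(X,Y)$,

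$$E\sup_{C\in\mathcal C}\big|(E_n-E)[Z1_C(X)]\big|\le K_d\,(EZ^2/n)^{1/2}, \tag{4}$$

where $K_d$ depends only on $d$. The supremum is measurable because it can be restricted to sets with rational parameters.

The following lemma rests on two known ideas. Sigmoidal networks can be compared with mixtures of half-space indicators (Barron, 1993), and their sampling error is controlled by the size of the weights, whatever their number (Bartlett, 1998).

**Lemma 1.** *There are random variables $R_n\ge0$ with $ER_n=O(\Delta_n^2/\sqrt n)$ such that, for all $g,G\in T_n$,*

$$\Big|S_n(g)-S_n(G)-\big(\|g-F\|_2^2-\|G-F\|_2^2\big)\Big|\le R_n .$$

*Proof.* We have $f(w\cdot x+b)=\int_0^1 1\{f(w\cdot x+b)>t\}\,dt$, and each set in the integrand is an open half-space. Thus $g\in T_n$ is a signed mixture of half-space indicators with total mass at most $\Delta_n$. Consequently, $g^2$ is a signed mixture of indicators of intersections $H\cap H'$ of two half-spaces, with total mass at most $\Delta_n^2$. Hence

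$$\big|(E_n-E)[g^2-2Yg]\big|\le\Delta_n^2\sup_{H,H'}\big|(E_n-E)1_{H\cap H'}\big|+2\Delta_n\sup_H\big|(E_n-E)[Y1_H]\big| .$$

Let $R_n$ be twice the right side. Its mean has the stated order by (4). The lemma follows from the identities $S_n(g)=E_nY^2+E_n[g^2-2Yg]$ and $E[g^2-2Yg]=\|g-F\|_2^2-\|F\|_2^2$. □

## 3. INCONSISTENCY OF LEAST SQUARES

In this section $d\ge2$ and $X$ is uniform on $\mathcal X=[-1,1]^d$.

### 3.1. Sums of Ridge Functions

A ridge function is a continuous function of $w\cdot x$ for some vector $w$. It is known that networks with one hidden layer cannot be localized in dimension two or more (Chui et al., 1994; Wang and Qu, 2019). I need a quantitative statement on the cube. Its proof uses the classical device of annihilating each ridge function by a difference along its level sets (see Pinkus, 2015). The Fourier estimate is in the spirit of Eldan and Shamir (2016).

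**Lemma 2.** *Let $u$ be a sum of $r$ ridge functions and let $0<h\le1/2$. If $u\ge1$ on $\{x\in\mathcal X:x_1^2+x_2^2\le h^2\}$, then $\|u\|_2\ge\sqrt h/(3r)$.*

*Proof.* It suffices to treat $d=2$, since we can fix $x_3,\dots,x_d$ and then average the squared bound over them.

Choose a unit vector $v_i$ along which the $i$th summand is constant. Let $\tau$ be the difference of two independent uniform variables on $[0,1/(2r)]$. Then $\tau$ is symmetric, $|\tau|\le1/(2r)$, its density is at most $2r$, and its characteristic function takes values in $[0,1]$. For functions on $\mathbb R^2$, define

$$(A_ip)(x)=E\,p(x+\tau v_i),\qquad D=\prod_{i=1}^r(I-A_i).$$

The operators $A_i$ commute, and $A_i$ fixes the $i$th summand of $u$. Therefore $Du=0$.

Let $\rho$ be the uniform probability density on the disk of radius $h$ about the origin, and put $\psi=\rho-D\rho$. This function vanishes outside the disk of radius $h+1/2\le1$. By the symmetry of $\tau$,

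$$\int\psi u=\int\rho u-\int\rho\,Du=\int\rho u\ge1. \tag{5}$$

Each $A_i$ multiplies Fourier transforms by a function $\lambda_i$ with values in $[0,1]$, and

$$\Big(1-\prod_i(1-\lambda_i)\Big)^2\le1-\prod_i(1-\lambda_i)\le\sum_i\lambda_i .$$

A line meets the support of $\rho$ in length at most $2h$, so $A_i\rho\le 2r\cdot2h/(\pi h^2)=4r/(\pi h)$. Plancherel's identity now gives

$$\int\psi^2\le\sum_i\int\rho\,A_i\rho\le\frac{4r^2}{\pi h}.$$

By (5) and the Cauchy–Schwarz inequality, $\int_{\mathcal X}u^2\ge\pi h/(4r^2)$. The square has area $4$, so $\|u\|_2^2\ge\pi h/(16r^2)\ge h/(9r^2)$. □

### 3.2. The Counterexample

**Theorem 1.** *Let $d\ge2$, let $X$ be uniform on $[-1,1]^d$, and let $f$ be any continuous squashing function. Suppose that*

$$q_n\to\infty,\qquad q_n=o(\Delta_n),\qquad q_n^2\Delta_n=o(n^{1/4}). \tag{6}$$

*Then for every $F$ in a dense $G_\delta$ subset of $C(\mathcal X)$ there are sample sizes $n_k\to\infty$ with the following property. Whenever $EY^2<\infty$ and $E(Y\mid X)=F(X)$, every least squares estimator satisfies*

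$$P\big(\|\widehat F_{n_k}\|>k\big)\to1 .$$

*In particular, $\|\widehat F_{n_k}-F\|\to\infty$ in probability.*

For example, take the logistic activation, $Y=F(X)$, $q_n=\lceil n^{1/20}\rceil$, and $\Delta_n=n^{1/8}$. Then $q_n^2\Delta_n=O(n^{9/40})$ and $\Delta_n^4q_n\log(\Delta_nq_n)=O(n^{11/20}\log n)$. Both (2) and (6) hold, so **the Claim is false**.

The proof builds a peak from crossing ridges, as in Lapedes and Farber (1988). It then applies the Baire category argument familiar from the divergence of Fourier series. Goebbels (2020) uses a related uniform boundedness method to bound ANN approximation rates from below.

*Proof.* By (6), $\alpha_n=\max\{q_n/\Delta_n,\ q_n^4\Delta_n^2/\sqrt n\}$ tends to zero. Put $h_n=\sqrt{\alpha_n}/q_n^2$ and $\delta_n=\sqrt{h_n}/(18q_n)$. Substitution gives

$$1/h_n=o(q_n\Delta_n),\qquad h_n=o(\delta_n),\qquad \Delta_n^2/\sqrt n=o(\delta_n^2). \tag{7}$$

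*Step 1: For any $\epsilon,M>0$, there is a network $s\ge0$ on $\mathbb R^2$ with $s\ge M$ on the unit disk and $s\le\epsilon$ outside a bounded set.*

For large $a$, the function $\beta(t)=f(t+a)-f(t-a)$ is at least $1/2$ on $[-1,1]$. It takes values in $[0,1]$ and tends to zero at $\pm\infty$. Choose $m\ge4M/\epsilon$ pairwise nonparallel unit vectors $v_i$, and set

$$s(z)=\frac\epsilon2\sum_{i=1}^m\beta(v_i\cdot z).$$

On the unit disk, $s\ge\epsilon m/4\ge M$. Choose $t_0$ so that $\beta(t)\le1/m$ for $|t|>t_0$. Any two of the strips $\{|v_i\cdot z|\le t_0\}$ have bounded intersection. Outside a bounded set, therefore, $z$ lies in at most one strip, and $s(z)\le(\epsilon/2)(1+1)=\epsilon$.

*Step 2: Open dense sets of targets.*

For $k\ge1$, let $U_k$ be the set of $F\in C(\mathcal X)$ for which there are $n\ge k$ and $G\in T_n$ such that

$$\|G-F\|_2<\delta_n,\qquad\text{and}\qquad \|G-g\|_2\ge3\delta_n\ \text{ for all }g\in T_n\text{ with }\|g\|\le k. \tag{8}$$

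The second condition does not involve $F$, so $U_k$ is open. To prove that it is dense, it suffices to find a member within $\epsilon$ of an arbitrary network $N$.

Take $s$ from Step 1 with $M=\|N\|+k+1$, and define

$$s_n(x)=s(x_1/h_n,\,x_2/h_n),\qquad G_n=N+s_n,\qquad \Phi_n=N+\min\{s_n,\epsilon\}.$$

Then $\Phi_n$ is continuous and $\|\Phi_n-N\|\le\epsilon$. The following three statements hold for all large $n$.

- The network $G_n$ has a fixed number of neurons and fixed output weights, and its inner weights are $O(1/h_n)$. By (7), $G_n\in T_n$, with strict inequalities in (1).
- The difference $G_n-\Phi_n$ is bounded uniformly in $n$ and vanishes outside a set of probability $O(h_n^2)$. Hence $\|G_n-\Phi_n\|_2=O(h_n)$, which is less than $\delta_n$ by (7).
- If $g\in T_n$ and $\|g\|\le k$, then $G_n-g\ge1$ at the points of $\mathcal X$ with $x_1^2+x_2^2\le h_n^2$. With its constant term absorbed into one summand, $G_n-g$ is a sum of $2q_n$ ridge functions. Lemma 2 gives $\|G_n-g\|_2\ge\sqrt{h_n}/(6q_n)=3\delta_n$.

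Thus $\Phi_n\in U_k$ for large $n$, and $U_k$ is dense.

*Step 3: Passing to the sample.*

By Baire's theorem, $\bigcap_kU_k$ is a dense $G_\delta$ set. Fix $F$ in it. For each $k$, choose $n=n_k\ge k$ and $G$ as in (8). Every $g\in T_n$ with $\|g\|\le k$ satisfies $\|g-F\|_2>2\delta_n$. By Lemma 1, simultaneously for all such $g$,

$$S_n(g)-S_n(G)\ge4\delta_n^2-\delta_n^2-R_n .$$

On the event $R_n<3\delta_n^2$, none of them minimizes $S_n$. The probability of this event tends to one by Markov's inequality and (7). □

### 3.3. Discussion

The proof uses two properties of $T_n$. Its members have at most $q_n$ neurons with $\sum|c_i|\le\Delta_n$, and it contains $G_n$ for large $n$. Both remain true if the inequalities in (1) are strict or if the biases $b_i$ are left unconstrained. Under each reading, with probability tending to one along $n_k$, no minimizer of norm at most $k$ exists.

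The original argument invokes Theorem 3.1 of Chen (2007). It checks that $F$ is the unique population minimizer and that the approximation and sampling errors vanish. To conclude sup norm consistency in this way, one needs those errors to be small relative to the separation

$$\inf\{\|g-F\|_2^2:\ g\in T_n,\ \|g-F\|\ge\epsilon\}.$$

Uniqueness and compactness make this quantity positive for each $n$, but they do not keep it away from zero as $n$ grows. The five conditions, in the form in which Norets lists them, contain no such comparison.

Theorem 1 does not cover $d=1$ or growth rates outside (6). Nor does it assert failure for smooth targets or for the value function of any particular DDCM.

## 4. CONSISTENCY RESULTS

### 4.1. A Corrected Theorem

The Claim becomes true if either the norm is weakened or exact minimization is relaxed. Neither version needs Lipschitz continuity of $f$ or an upper bound on $q_n$. Part (i) below is a variant of the theorem of White (1990). Part (ii) adapts the presmoothing idea of Imaizumi (2023) to the present sieve.

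**Theorem 2.** *Let $d\ge1$, let $X$ have compact support $\mathcal X$, and let $EY^2<\infty$ and $F\in C(\mathcal X)$. Suppose that $f$ is a continuous squashing function, $q_n,\Delta_n\to\infty$, and $\Delta_n=o(n^{1/4})$.*

*(i) A least squares estimator over the sieve (1) exists, and every such estimator satisfies $\|\widehat F_n-F\|_2\to0$ in probability.*

*(ii) There is a measurable estimator $\widetilde F_n\in T_n$, constructed without knowledge of $F$, such that*

$$\|\widetilde F_n-F\|\to0\qquad\text{and}\qquad S_n(\widetilde F_n)-\min_{T_n}S_n\to0\qquad\text{in probability.}$$

*Proof.* (i) A criterion that is measurable in the data and continuous on a compact Euclidean parameter set has a measurable minimizer (Jennrich, 1969, Lemma 2). This applies to the weights in (1). Lemma 1 and (3) then give $\|\widehat F_n-F\|_2^2\le e_n^2+R_n\to0$ in probability.

(ii) For $x\in\mathcal X$, take the smallest closed ball centered at $x$ that contains at least $n^{3/4}$ of the inputs $x^j$. Let $m_n(x)$ be the mean of the corresponding outputs, and let $r_n$ be the supremum of the radii over $x\in\mathcal X$.

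For $\eta>0$, cover $\mathcal X$ by finitely many balls of radius $\eta$ centered in $\mathcal X$. Each has positive probability, so almost surely each eventually contains at least $n^{3/4}$ inputs. From then on $r_n\le2\eta$. Thus $r_n\to0$ almost surely.

Fix a countable dense set $\mathcal X_0\subset\mathcal X$ and put $L_n(g)=\sup_{\mathcal X_0}|g-m_n|$. If $\omega$ is the modulus of continuity of $F$ and $B$ ranges over closed balls, then

$$L_n(F)\le\omega(r_n)+n^{1/4}\sup_B\big|E_n[(Y-F(X))1_B(X)]\big| .$$

Since $E[(Y-F(X))1_B(X)]=0$, the last term is $O_P(n^{-1/4})$ by (4). Hence $L_n(F)\to0$ in probability.

Fix a sequence that is dense in $T_n$ in the sup norm. Let $\widetilde F_n$ be its first member $g$ with $L_n(g)<\inf_{T_n}L_n+1/n$. This choice is measurable, and

$$\|\widetilde F_n-F\|\le L_n(\widetilde F_n)+L_n(F)\le 2L_n(F)+e_n+1/n\to0$$

in probability. Finally, Lemma 1 gives $0\le S_n(\widetilde F_n)-S_n(\widehat F_n)\le\|\widetilde F_n-F\|^2+R_n$, which also tends to zero in probability. □

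### 4.2. Posterior Expectations

In the DDCM application, sup norm consistency serves to establish convergence of posterior expectations. The estimator $\widetilde F_n$ supplies that property. Under the following conditions, ordinary least squares is also enough.

Hold the data for the economic model fixed, so that $n$ counts training points only. Let $\nu$ be the prior distribution of the vector $z$ of parameters and latent variables. Suppose that the likelihood, computed with $g$ in place of $F$, has the form

$$\ell_g(z)=\ell\big(z,\,g(\xi_1(z)),\dots,g(\xi_J(z))\big),$$

where $\ell\ge0$ is bounded and measurable and the $\xi_i$ are measurable maps into $\mathcal X$. For a $\nu$-integrable function $\varphi$, put $\Pi(g)=\int\varphi\ell_g\,d\nu\big/\int\ell_g\,d\nu$, with the value $0$ if the denominator vanishes.

**Corollary 1.** *In addition to the assumptions of Theorem 2, suppose that:*

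*(a) the law of each $\xi_i$ under $\nu$ is absolutely continuous with respect to the law of $X$;*

*(b) for $\nu$-almost every $z$, the function $\ell(z,\cdot)$ is continuous at $(F(\xi_i(z)))_{i\le J}$;*

*(c) $\int\ell_F\,d\nu>0$.*

*Then $\Pi(\widehat F_n)\to\Pi(F)$ in probability for every least squares estimator.*

*Proof.* Let $g_n\in C(\mathcal X)$ be nonrandom with $\|g_n-F\|_2\to0$. Every subsequence has a further subsequence along which $g_n(X)\to F(X)$ almost surely. Along it, $\ell_{g_n}\to\ell_F$ holds $\nu$-almost everywhere by (a) and (b). Dominated convergence and (c) give $\Pi(g_n)\to\Pi(F)$ along that subsequence. Thus $\Pi$ is continuous at $F$ with respect to $\|\cdot\|_2$, and Theorem 2(i) completes the proof. □
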